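\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\PP}{\mathcal{P}}
\begin{document}

\title{Sharp Probability Bounds under Moment Matching and Total Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Portnoy (2014, 2015), taking up a question of Lindsay and Basak (2000), found how much a c.d.f.\ with $k$ normal moments can differ from the normal c.d.f.\ at zero. The answer is of order $k^{-1/2}$. We determine how far this bound can be improved for P\'olya frequency densities of order $r$, which for $r=2$ are the log-concave densities. For $k\ge2$ and $1\le r\le k$, the largest difference of c.d.f.'s lies between $(cr/k)^{r-1/2}$ and $(Cr/k)^{r-1/2}$, where $c$ and $C$ are positive absolute constants. For fixed $r$ and $k\to\infty$, an explicit construction and a matching upper bound give the exact leading constant. For fixed $r\ge2$ the same is done for the probabilities of arbitrary events.
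\end{abstract}

\newpage

Lindsay and Basak (2000) asked how well $k$ normal moments determine a distribution function, and Portnoy (2014, 2015) solved the problem at the origin. For $k=4m$ his least favorable law is the Gauss--Hermite rule with $2m+1$ nodes, and its error is $\frac12(2m)!!/(2m+1)!!\sim\sqrt{\pi/(4k)}$. (Here $k$ counts odd as well as even moments.) This value can be improved only by restricting the competing distributions. Nonnegativity of a density is the first of the total positivity conditions, and we find what each further condition is worth.

A density $f$ is a \emph{P\'olya frequency density of order $r$}, or $PF_r$, if
\[
\det[f(x_i-y_j)]_{i,j=1}^s\ge0
\quad\text{for } s\le r,\quad x_1<\dots<x_s,\quad y_1<\dots<y_s .
\]
Every density is $PF_1$, and $PF_2$ means log-concave. At the other extreme, Schoenberg (1951) showed that a density which is $PF_r$ for all $r$ is that of a normal variable plus a series of independent, centered, scaled exponentials. Its fourth cumulant vanishes only if it is normal, so four moments suffice.

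Let $Z$ be standard normal, with density $\varphi$ and c.d.f.\ $\Phi$. For $k\ge2$, let $\PP_{r,k}$ be the set of $PF_r$ densities whose first $k$ moments are those of $Z$. Write $F$ for the c.d.f.\ of $f$, and put
\[
D_r(k)=\sup_{f\in\PP_{r,k}}\ \sup_x|F(x)-\Phi(x)| .
\]
Theorem \ref{uniform} shows that $D_r(k)^{1/(r-1/2)}$ is within absolute constant factors of $r/k$ whenever $r\le k$. Theorem \ref{constant} gives the exact asymptotics for fixed $r$, with Portnoy's constant as the case $r=1$. Theorem \ref{events} replaces half-lines by arbitrary events.

Moment bounds under shape restrictions go back to Royden (1953) and Mallows (1956), who treated unimodal and bell-shaped distributions; see also Winkler (1998). The closest work for the present classes is that of Eskenazis, Nayar and Tkocz (2018), who identified the extremal symmetric log-concave functions under finitely many moment constraints. These papers describe extremal solutions for a given set of moments. We know of no published determination of the order of $D_r(k)$ for $r\ge2$. Unlike sign conditions on derivatives, the $PF_r$ conditions are nonlinear, so linear programming does not apply directly. The main step below is to find a determinant in which all entries but one are nearly fixed by the moments.

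\bigskip

Throughout, $G=F-\Phi$, $\hat u(\xi)=\int e^{\I\xi x}u(x)\,dx$, and
\[
\Omega=\sqrt{2k},\qquad h=2\pi/\Omega .
\]
A quantity is \emph{negligible} if it is $O(k^{-a})$ for every $a$.

The first result says that $k$ moments control the frequencies below $\Omega$ and leave those above $\Omega$ free. For small $\theta$, part (a) follows from the familiar Taylor expansion of the characteristic function; see Klivans and Meka (2013) for this approach. Restoring moments by a small correction, as in part (b), is also a known device. See Diakonikolas, Kane and Stewart (2017) and, for a Hermite correction of a periodic perturbation, Appendix Q.4 of \cite{score}. Exact constants require that the two parts have the same threshold.

\begin{theorem}\label{threshold}
Fix $0<\theta<1$.

(a) There are $c_\theta,C_\theta>0$ such that every density with $k$ normal moments satisfies $|\hat G(\xi)|\le C_\theta e^{-c_\theta k}$ for $|\xi|\le\theta\Omega$.

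(b) Let $u(x)=\int e^{\I\xi x}\nu_k(d\xi)$ be real, where the complex measures $\nu_k$ have bounded total variation on $\R$ and negligible total variation on $[-\Omega/\theta,\Omega/\theta]$. Then there are a smooth real function $q$ and a negligible $\eta_k$ with
\[
\int x^j(u-q)\varphi\,dx=0\quad(0\le j\le k),\qquad
\|q^{(i)}\|_\infty\le\eta_k(2k+2i)^{i/2}\quad(i\ge0).
\]
If $u$ is even, so is $q$.
\end{theorem}

\begin{proof}
(a) Let $n=\lfloor k/2\rfloor$. The Hermite polynomials $p_j=He_j/\sqrt{j!}$, $j\le n$, are orthonormal in $L^2(F)$. Put
\[
a_j(s)=e^{-s^2/2}(\I s)^j/\sqrt{j!},\qquad P_s=\sum_{j<n}a_j(s)p_j .
\]
The relations $xp_j=\sqrt{j+1}\,p_{j+1}+\sqrt j\,p_{j-1}$ and $a_j'=\I\sqrt{j+1}\,a_{j+1}+\I\sqrt j\,a_{j-1}$ give
\[
\partial_s(e^{-\I sx}P_s)=\I\sqrt n\,e^{-\I sx}(a_np_{n-1}-a_{n-1}p_n).
\]
The numbers $|a_j(s)|^2$ are Poisson probabilities with mean $s^2$. For $s^2\le\theta^2k/2$, Chernoff's bound shows that the right side has $L^2(F)$ norm at most $\eta=Ce^{-ck}$, with constants depending only on $\theta$. Since $P_0=1$, we get $\|P_s-e^{\I sx}\|\le|s|\eta$. Also $\|P_s\|\le1$, so
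\[
\Big|\hat f(2s)-\int P_s^2\,dF\Big|\le2|s|\eta .
\]
The same holds for $\Phi$, and $\int P_s^2\,dF=\int P_s^2\,d\Phi$. As $|\hat f(\xi)-\hat\varphi(\xi)|=|\xi\hat G(\xi)|$, it follows that $|\hat G(2s)|\le2\eta$.

(b) Let $\psi_j$ be the Hermite functions, orthonormal in $L^2(dx)$. We use the standard facts $|\psi_j|\le1$, $\hat\psi_j=\sqrt{2\pi}\,\I^j\psi_j$,
\[
\psi_j''=(x^2-2j-1)\psi_j,\qquad
\psi_j'=\sqrt{j/2}\,\psi_{j-1}-\sqrt{(j+1)/2}\,\psi_{j+1}.
\]
The span of $\psi_0,\dots,\psi_k$ is that of $\varphi,x\varphi,\dots,x^k\varphi$. Hence $q=\sum_{j\le k}(\int u\psi_j)\psi_j$ has the required orthogonality and parity.

Let $j\le k$ and $x_0=\sqrt{2k+2}$. The differential equation and the maximum principle give $|\psi_j(x)|\le e^{-(|x|-x_0)}$ for $|x|\ge x_0$. Therefore $\int u\psi_j=\int\hat\psi_j\,d\nu_k$ is negligible, uniformly in $j\le k$. The formula for $\psi_j'$ gives $|\psi_j^{(i)}|\le(2j+2i)^{i/2}$, which completes the proof.
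\end{proof}

\bigskip

Next we reduce the problem to smooth densities. For smooth $f=\varphi(1+g)$, let
\[
\tau_s=\det[(-1)^jf^{(i+j)}]_{0\le i,j<s},\qquad\tau_0=1 .
\]
The entries are the derivatives $\partial_u^i\partial_v^j$ at $u=v=0$ of
\[
f(x+u-v)=\varphi(x)\,e^{-xu-u^2/2}\,e^{xv-v^2/2}\,e^{uv}\{1+g(x+u-v)\}.
\]
The two factors that involve only $u$ or only $v$ produce unit triangular row and column operations. Thus $\tau_s=\varphi^s\,T_s\prod_{i<s}i!$, where $T_s=\det[\delta_{ij}+\gamma_{ij}]_{0\le i,j<s}$ and
\begin{equation}\label{entries}
\gamma_{ij}=\frac1{\sqrt{i!\,j!}}\sum_{l\le\min(i,j)}\binom il\binom jl\,l!\,(-1)^{j-l}g^{(i+j-2l)} .
\end{equation}
The highest derivative occurs only in the last diagonal entry, so
\begin{equation}\label{corner}
T_s=V_s-\frac{(-1)^sg^{(2s-2)}}{(s-1)!}\,T_{s-1}.
\end{equation}
Here $V_s$ and $T_{s-1}$ are polynomials in $g,\dots,g^{(2s-3)}$, with constant coefficients and constant term 1. For $s=1$ both equal 1.

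We use two facts from Karlin (1968). The first is the composition formula
\[
\det\Big[\int u_iv_j\,d\mu\Big]
=\int_{x_1<\dots<x_s}\det[u_i(x_l)]\det[v_j(x_l)]\,d\mu^{\otimes s}.
\]
The second is the Wronskian criterion: if the Wronskian of $u_1,\dots,u_j$ is positive on $\R$ for every $j\le s$, then $\det[u_j(x_i)]>0$ whenever $x_1<\dots<x_s$. The following consequences are standard.

\begin{lemma}\label{regular}
(a) If $f$ is smooth and $T_1,\dots,T_r>0$ on $\R$, then $f$ is $PF_r$, and $(\log T_s)''\le s$ for $1\le s<r$.

(b) Every member of $\PP_{r,k}$ is an $L^1$ limit of members that are smooth, vanish at infinity, and have $T_1,\dots,T_r>0$. We call such members \emph{regular}.
\end{lemma}

\begin{proof}
(a) The Wronskian criterion in $x$ gives $\det[\partial_y^{j-1}f(x_i-y)]_{i,j=1}^s>0$ for $s\le r$ and increasing $x_i$. These determinants are Wronskians in $y$, and a second application shows that $f$ is $PF_r$. Sylvester's determinant identity reads $\tau_{s+1}\tau_{s-1}=(\tau_s')^2-\tau_s\tau_s''$. Hence $(\log T_s)''-s=(\log\tau_s)''\le0$ for $s<r$.

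(b) Let $X$ have density $f$, let $f_0$ be the density of $\sqrt{1-2\sigma^2}X$, and let $\varphi_\sigma$ be that of $\sigma Z$. Then $f_\sigma=\varphi_\sigma*f_0*\varphi_\sigma$ has $k$ normal moments, and it tends to $f$ in $L^1$ as $\sigma\to0$.

Two uses of the composition formula express $\tau_s$ for $f_\sigma$ as an integral of $\det[f_0(u_i-v_j)]\ge0$ over increasing $u$'s and $v$'s. The weight is a product of Gaussian factors and two Vandermonde determinants, so it is positive. Thus $\tau_s>0$ unless $\det[f_0(u_i-v_j)]=0$ almost everywhere. In that case the same formula would make all minors of order $s$ of $f_\sigma(x-y)$ vanish. This is impossible, since $\det[f_\sigma((i-j)y)]\to f_\sigma(0)^s>0$ as $y\to\infty$.
\end{proof}

\bigskip

So only regular densities need be considered in the upper bounds. Theorem \ref{uniform} requires two more lemmas. The first is Esseen's smoothing inequality, and we recall the proof from Feller (1971, Section XVI.3) because the hypotheses differ slightly.

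\begin{lemma}\label{esseen}
Let $H$ be real, integrable and continuously differentiable, and let it vanish at infinity. Let $M,\omega>0$. If $H'\ge-M$ on $\R$, or if $H'\le M$ on $\R$, then
\[
\|H\|_\infty\le\int_{-\omega}^{\omega}|\hat H|+8M/\omega .
\]
\end{lemma}

\begin{proof}
After a change of sign and a reflection, $H'\ge-M$ and $H(x_0)=\eta=\|H\|_\infty>0$. With $b=\eta/(2M)$ we have $H(x_0+b+y)\ge\eta/2-My$ for $|y|\le b$. The density $(1-\cos\omega y)/(\pi\omega y^2)$ has mass at most $4/(\pi\omega b)$ outside $[-b,b]$. Its convolution with $H$ is therefore at least $\eta/2-12M/(\pi\omega)$ at $x_0+b$. By Fourier inversion it is at most $(2\pi)^{-1}\int_{-\omega}^\omega|\hat H|$.
\end{proof}

The second concerns a matrix $A$ that takes over the role of the moment matrix in Lindsay and Basak (2000). As there, the bound will come from the corner entry of the inverse. Let $1\le n\le N$ be integers and let $\lambda\ge\sqrt n$. Let $\mu_0$ be the unit mass at zero, and for $1\le i\le n$ let $\mu_i$ be the gamma distribution with shape $N+i-1$ and rate $\lambda$. Define
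\[
A_{ij}=\iint e^{-(x-y)^2/2}\mu_i(dx)\mu_j(dy)\quad(0\le i,j\le n),
\qquad\epsilon_0=(n/\lambda^2)^n .
\]

\begin{lemma}\label{gram}
There is an absolute constant $L\ge16$ such that, for all $a\in\R^{n+1}$,
\[
a^TAa\ge L^{-N}\epsilon_0\|a\|_1^2 .
\]
Moreover, $1/(A^{-1})_{00}\le16^N\epsilon_0$.
\end{lemma}

\begin{proof}
Put $p(z)=a_0+\sum_{i=1}^na_iz^{N+i-1}$. Since $e^{-(x-y)^2/2}=\E e^{\I Z(x-y)}$,
\begin{equation}\label{quadratic}
a^TAa=\E\big|p\big((1-\I Z/\lambda)^{-1}\big)\big|^2 .
\end{equation}
Let $M=N+n-1$, so that $n\le M\le2N$, and write
\[
Q(w)=(1-w)^Mp\Big(\frac1{1-w}\Big)=a_0(1-w)^M+\sum_{i=1}^na_i(1-w)^{n-i}=\sum_jQ_jw^j .
\]
The coefficient of $w^n$ gives $|a_0|\le|Q_n|$. The absolute values of the coefficients of $Q-a_0(1-w)^M$, which has degree less than $n$, therefore sum to at most $2^M\sum_{j\le n}|Q_j|$. Re-expanding in powers of $1-w$ gives $\|a\|_1\le8^N\sum_{j\le n}|Q_j|$.

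Let $Q^*(y)=Q(\I\sqrt n\,y/\lambda)$, and let $\Sigma$ be the sum of the absolute values of its coefficients. Then $\Sigma\ge\epsilon_0^{1/2}8^{-N}\|a\|_1$. The corresponding sum for the $j$th Legendre polynomial is at most $3^j$, so a Legendre expansion gives $\Sigma^2\le C^N\int_{-1}^1|Q^*|^2$ with $C$ absolute. Restricting (\ref{quadratic}) to $|Z|\le\sqrt n$ gives
\[
a^TAa\ge2^{-M}\varphi(\sqrt n)\int_{-1}^1|Q^*|^2 .
\]
These three inequalities prove the first assertion.

For the second, $1/(A^{-1})_{00}$ is the minimum of $a^TAa$ subject to $a_0=1$. An admissible choice is
\[
p(z)=n\binom Mn\int_z^1w^{N-1}(1-w)^{n-1}\,dw ,
\]
and it satisfies $|p(z)|\le4^N|1-z|^n$ for $|z|\le1$. At $z=(1-\I Z/\lambda)^{-1}$ we have $|1-z|\le|Z|/\lambda$. Since $\E Z^{2n}\le n^n$, the assertion follows from (\ref{quadratic}).
\end{proof}

\bigskip

We can now prove the first main result.

\begin{theorem}\label{uniform}
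There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $1\le r\le k$,
\[
\Big(\frac{cr}{k}\Big)^{r-1/2}\le D_r(k)\le\Big(\frac{Cr}{k}\Big)^{r-1/2}.
\]
\end{theorem}

\begin{proof}
Since $D_r(k)$ is at most 1 and is nonincreasing in $k$, we may assume that $k$ exceeds an absolute constant. Put $n=r-1$.

\medskip
\emph{Lower bound.} Let $q$ be the correction given by Theorem \ref{threshold}(b) for $u(x)=\sin2\Omega x$, and set
\[
f=\varphi(1+g),\qquad g=\rho\,(\sin2\Omega x-q),\qquad\rho=\frac{n!}{4r(32k)^n}.
\]
Then $f$ has integral 1 and $k$ normal moments, and $|g^{(i)}|\le2\rho(2\Omega)^i$ for $i\le2k$. In (\ref{entries}) we have $l!\le(2\Omega)^{2l}$, so for $i,j\le n$,
\[
|\gamma_{ij}|\le2\rho\,\frac{(4\Omega)^{i+j}}{\sqrt{i!\,j!}}\le2\rho\,\frac{(32k)^n}{n!}=\frac1{2r}.
\]
By diagonal dominance $T_1,\dots,T_r>0$, and Lemma \ref{regular} gives $f\in\PP_{r,k}$. An integration by parts shows that
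\[
\Phi(0)-F(0)=\int_0^\infty\varphi g=\frac{\rho\,\varphi(0)}{2\Omega}\{1+o(1)\},
\]
where the $o(1)$ does not involve $r$. The lower bound follows from $r!\ge(r/e)^r$.

\medskip
\emph{Upper bound.} Let $f\ne\varphi$ be regular, and let $d=\max(\varphi-f)$ be attained at $t$. Put $\omega=\sqrt k$. By Theorem \ref{threshold}(a), there is an absolute $c_0>0$ with
\[
\int_{-\omega}^\omega(1+|\xi|)\,|\hat G(\xi)|\,d\xi\le\zeta:=e^{-c_0k}.
\]
Lemma \ref{esseen} gives $\|G\|_\infty\le\zeta+8d/\sqrt k$. We will use the inequality $e^{-x}\le(a/x)^a$ for $a,x>0$ several times. It shows that $\zeta\le\{r/(c_0k)\}^{r-1/2}$, and as $d\le1$ this settles $r=1$.

Let $n\ge1$. Fix $\delta>0$ with $512\delta L^5\le1/4$ and $\delta^2\le c_0/6$, and put $\lambda=\delta\omega$. It suffices to prove
\begin{equation}\label{goal}
d\le(L^2n/\lambda^2)^n .
\end{equation}
This is trivial if $n>\lambda^2$. If $|t|>\lambda/2$, it follows from $d\le e^{-\lambda^2/8}\le(8n/\lambda^2)^n$.

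Assume then that $n\le\lambda^2$, that $|t|\le\lambda/2$, and that (\ref{goal}) fails. The number $\epsilon=d/\varphi(t)$ satisfies $L^{2n}\epsilon_0<\epsilon\le1$. Let $N\ge n$ be the largest integer with $L^{2N}\epsilon_0<\epsilon$. Then
\begin{equation}\label{choice}
L^{2N}\epsilon_0<\epsilon\le L^{4N}\epsilon_0,\qquad L^{2N}\le1/\epsilon_0\le e^{\lambda^2}.
\end{equation}

We first show that gamma averages of $f-\varphi$ are much smaller than $d$. Let $Y_j$ be a sum of $j$ independent exponentials of rate $\kappa\le2\lambda$. For either choice of sign put $H_j(x)=\E(f-\varphi)(x\pm Y_j)$, and let $d_0=d$ and $d_j=\|H_j\|_\infty$ for $j\ge1$. Then $|\hat H_j(\xi)|\le|\xi\hat G(\xi)|$ and
\[
\mp H_j'=\kappa(H_{j-1}-H_j)\ge-\kappa(d_{j-1}+d_j).
\]
Lemma \ref{esseen} gives $d_j\le\zeta+16\delta(d_{j-1}+d_j)$, so $d_j\le2\zeta+32\delta d_{j-1}$. Hence
\begin{equation}\label{damp}
d_N\le4\zeta+(32\delta)^Nd .
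\end{equation}

Now use the measures of Lemma \ref{gram} to form the $r\times r$ matrix
\[
A^f_{ij}=\iint\frac{e^{t(x-y)}f(t+x-y)}{\varphi(t)}\,\mu_i(dx)\mu_j(dy).
\]
The kernel has nonnegative minors of order $r$. Take densities of the $\mu_i$ with respect to $\mu_0$ plus Lebesgue measure on $(0,\infty)$. Their determinant at $0\le x_0<\dots<x_n$ is zero if $x_0>0$, and is a positive multiple of a Vandermonde determinant if $x_0=0$. The composition formula therefore gives $\det A^f\ge0$.

Replacing $f$ by $\varphi$ turns $A^f$ into $A$. With $e_0=(1,0,\dots,0)^T$, we can thus write
\[
A^f=A-\epsilon\,e_0e_0^T+\mathcal E,\qquad\mathcal E_{00}=0 .
\]
For $i\ge1$, the measure $e^{\pm tx}\mu_i(dx)$ is a gamma distribution of shape at least $N$ and rate $\lambda\mp t$, multiplied by a constant not exceeding $4^N$. So every other entry of $\mathcal E$ is an average of values of some $H_N$, multiplied by a constant not exceeding $16^N/\varphi(t)$. By (\ref{choice}) and (\ref{damp}),
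\[
\frac{|\mathcal E_{ij}|}{L^{-N}\epsilon_0}
\le(512\delta L^5)^N+\frac{4L^{2N}\zeta}{\epsilon_0\,\varphi(t)}
\le\frac14+11e^{3\lambda^2-c_0k}\le\frac12 .
\]
Lemma \ref{gram} now shows that $W=A^{-1/2}\mathcal EA^{-1/2}$ has operator norm at most $1/2$. In particular $\det(I+W)>0$. With $v=A^{-1/2}e_0$,
\[
0\le\det A^f=\det A\,\det(I+W)\,\{1-\epsilon\,v^T(I+W)^{-1}v\}.
\]
If $y=(I+W)^{-1}v$, then $v^Ty\ge\frac12|y|^2\ge\frac29|v|^2=\frac29(A^{-1})_{00}$. By Lemma \ref{gram} again,
\[
\epsilon\le\tfrac92\,16^N\epsilon_0\le L^{2N}\epsilon_0 .
\]
This contradicts (\ref{choice}) and proves (\ref{goal}).
\end{proof}

Since $D_r(k)$ is nonincreasing in both $r$ and $k$, two consequences are immediate. No finite $r$ and $k$ force normality. Also, for a sequence $r=r(k)$, the error $D_r(k)$ is exponentially small in $k$ if and only if $\liminf r/k>0$.

\bigskip

From now on $r$ is fixed and $k\to\infty$. The exact constants involve the Bernoulli polynomials $B_m$. Let $b_m$ be the function of period 1 that equals $B_m(x)/m!$ on $[0,1)$, and put
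\[
\beta_m=\sup|b_m|,\qquad v_{m,p}(x)=\int_x^{x+p}b_m\quad(0<p<1).
\]
Thus $\beta_1=1/2$ and $\beta_3=\sqrt3/216$. Each $b_m$ has mean zero, $b_{m+1}'=b_m$, and $b_1'$ equals 1 minus the unit masses at the integers. Four lemmas are needed.

Call a sequence of smooth real functions $u_k$ \emph{thin} on an open interval if $\inf_J|u_k|\to0$ for every open subinterval $J$. This holds if, for every $J$, some average of $u_k$ with nonnegative weights on $J$ tends to zero.

\begin{lemma}\label{thin}
All derivatives of a thin sequence are thin. If $u_k$ is thin and $u_k^{(m)}\le C$ for some $m\ge1$ and $C>0$, then $u_k^{(j)}\to0$ locally uniformly for $0\le j<m$.
\end{lemma}

\begin{proof}
For the first assertion, apply the mean value theorem to points in the first and last thirds of $J$ at which $u_k$ is small.

For the second, let $w=u_k^{(m-1)}$, and fix a compact subinterval and $\delta>0$. For large $k$, every $x$ in the subinterval has points $a<x<b$ within distance $\delta$ at which $|w|\le\delta$. Then $w(b)-C\delta\le w(x)\le w(a)+C\delta$, so $w\to0$ locally uniformly. In particular $w$ is locally bounded, and the argument can be repeated with $m-1$ in place of $m$.
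\end{proof}

The next lemma is the periodic case of H\"ormander's (1954) extension of Bohr's inequality. A proof by the usual counting of zeros is included.

\begin{lemma}\label{periodic}
Let $m,N\ge1$. Let $u$ be smooth, real and of period 1, with vanishing Fourier coefficients of all orders $|j|<N$.

(a) If $p-1\le u^{(m)}\le p$, where $0<p<1$, then $\min v_{m,p}\le N^mu\le\max v_{m,p}$.

(b) If $u^{(m)}\le1$, then $N^m|u|\le\beta_m$.
\end{lemma}

\begin{proof}
(a) Let $v(x)=N^{-m}v_{m,p}(Nx)$. Its $m$th derivative equals $p$ and $p-1$ alternately on $2N$ arcs of the circle. Suppose that $\max u>\max v$. After translating $u$, choose $0<a<1$ so that $au$ and $v$ have the same maximum, at the same point $x_0$, and put $w=v-au$. Then $w^{(m-1)}$ is continuous and strictly monotone on each arc. By Rolle's theorem, each of $w,\dots,w^{(m-1)}$ has at most $2N$ zeros.

On the other hand, $w$ has at least $2N$ sign changes. Otherwise a trigonometric polynomial of degree less than $N$ would have the same signs as $w$, and could not be orthogonal to it. If $m\ge2$, then $w'$ vanishes between consecutive zeros of $w$ and also at the zero $x_0$, which makes at least $2N+1$ zeros. If $m=1$, the zero $x_0$ is shared by two arcs, so $w$ has at most $2N-1$ zeros. Both cases are contradictory. The minimum is handled in the same way.

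(b) Apply (a) to $pu$ with $p$ small, and use $|v_{m,p}|\le p\beta_m$.
\end{proof}

\begin{lemma}\label{local}
Fix $m\ge1$, $c>0$, and an open interval $J$ containing 0. Let $H=H_k$ be smooth and real, with $\|H\|_1=O(k)$. Suppose that $\hat H$ is negligible uniformly on $[-\theta\Omega,\theta\Omega]$ for every $\theta<1$.

(a) If $c(p-1)\le H^{(m)}\le cp$ on $J$, where $0<p<1$, then
\[
c\min v_{m,p}-o(1)\le h^{-m}H(0)\le c\max v_{m,p}+o(1).
\]

(b) If $H^{(m)}\le c$ on $J$, then $h^{-m}|H(0)|\le c\beta_m+o(1)$.
\end{lemma}

\begin{proof}
For any fixed smooth $\chi$ of compact support, $\widehat{\chi H}=\hat\chi*\hat H/(2\pi)$ is also negligible on every $[-\theta\Omega,\theta\Omega]$, because $\hat\chi$ decreases rapidly. In particular $\int\chi H\to0$, so $H$ is thin. By Lemma \ref{thin}, $H^{(j)}\to0$ locally uniformly on $J$ for $j<m$.

Choose $0\le\chi\le1$ supported in $J\cap(-\frac12,\frac12)$, with $\chi(0)=1$. Then $(\chi H)^{(m)}=\chi H^{(m)}+o(1)$ uniformly. Extend $\chi H$ from $[-\frac12,\frac12]$ with period 1, and delete its Fourier terms of order $|j|<N=\lfloor\theta/h\rfloor$. The deleted sum and its $m$th derivative are negligible. After division by $c+o(1)$, what remains satisfies the corresponding hypothesis of Lemma \ref{periodic}. Apply that lemma and let $\theta\to1$.
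\end{proof}

The last lemma turns the $PF_r$ conditions into a one-sided bound on the derivative of order $2r-2$. Put $R=2\sqrt{r\log k}$. If $X$ has $k$ normal moments, Markov's inequality with $j=\lfloor R^2/e\rfloor$ gives, for large $k$,
\begin{equation}\label{tail}
P(|X|>R)\le j^j/R^{2j}\le e^{-j}=O(k^{-r})=o(h^{2r-1}).
\end{equation}

\begin{lemma}\label{onesided}
Let $f=f_k\in\PP_{r,k}$ be regular, and write $f=\varphi(1+g)$. Then $g^{(j)}\to0$ uniformly on $|x|\le R+1$ for $0\le j\le2r-3$. Moreover, for some $\eta_k\to0$,
\begin{equation}\label{diffineq}
(-1)^r(f-\varphi)^{(2r-2)}(x)\le\{(r-1)!+\eta_k(1+x^2)^r\}\varphi(x),
\qquad|x|\le R+1 .
\end{equation}
\end{lemma}

\begin{proof}
Take any sequence $|x_k|\le R+1$, and regard all functions as functions of $y=x-x_k$. Let $\chi\ge0$ be a fixed nonzero smooth function of compact support. By Theorem \ref{threshold}(a) and Parseval's formula, $\int\chi\varphi g\,dy$ is negligible, while $\int\chi\varphi\,dy$ is bounded below by a fixed power of $1/k$. Hence $g$ is thin on $\R$, and so are its derivatives.

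We show by induction on $s\le r$ that $g^{(j)}\to0$ locally uniformly for $j\le2s-3$. For $s=1$ there is nothing to prove. Suppose that the claim holds for some $s<r$, so that $V_s$ and $T_{s-1}$ tend to 1 in (\ref{corner}). Since $g^{(2s-2)}$ is thin, so is $\log T_s$. Lemma \ref{regular} gives $(\log T_s)''\le s$, and so Lemma \ref{thin} gives $T_s\to1$ and $T_s'\to0$ locally uniformly.

From (\ref{corner}) we now get $g^{(2s-2)}\to0$, and hence $V_s'\to0$ and $T_{s-1}'\to0$. Differentiating (\ref{corner}) then gives $g^{(2s-1)}\to0$, which completes the induction.

The inequality $T_r>0$ now yields $(-1)^rg^{(2r-2)}\le(r-1)!+o(1)$. Since $x_k$ was arbitrary, these conclusions are uniform on $|x|\le R+1$. Leibniz's rule applied to $\varphi g$ gives (\ref{diffineq}).
\end{proof}

\bigskip

\begin{theorem}\label{constant}
For fixed $r\ge1$ and $k\to\infty$,
\[
D_r(k)\sim\frac{(r-1)!\,\beta_{2r-1}}{\sqrt{2\pi}}\Big(\frac{2\pi^2}{k}\Big)^{r-1/2},
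\]
and symmetric densities attain this value asymptotically. For each fixed $x$, the supremum of $|F(x)-\Phi(x)|$ over $\PP_{r,k}$ is asymptotic to $e^{-x^2/2}D_r(k)$.
\end{theorem}

\begin{proof}
Put $m=2r-2$. The asserted value of $D_r(k)$ is $(r-1)!\,\beta_{m+1}\varphi(0)h^{m+1}$.

For the upper bound, let $f$ be regular. By (\ref{tail}), only points $|x_k|\le R$ matter. The function $H(y)=(-1)^rG(x_k+y)$ has $\|H\|_1\le2$, and Theorem \ref{threshold}(a) gives the condition on $\hat H$ in Lemma \ref{local}. By (\ref{diffineq}), $H^{(m+1)}\le(r-1)!\,\varphi(0)+o(1)$ on $(-1,1)$, so Lemma \ref{local}(b) gives the bound. For fixed $x$, use arbitrarily short intervals about zero, which replaces $\varphi(0)$ by $\varphi(x)$.

For the lower bound, fix $0<\theta<1$ and a smooth even function $0\le w\le1$ of compact support. Fix also a Fej\'er kernel $K\ge0$ of period 1 and mean 1. The periodic convolution $U=(-1)^rK*b_{m+1}$ is an odd trigonometric polynomial, and $(-1)^rU^{(m+1)}=1-K$. With $\ell=\theta h$ and any phase $\alpha=\alpha_k$, define
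\begin{equation}\label{example}
f=\varphi(1+g),\qquad
g(x)=\theta\,(r-1)!\,\ell^m\{w(x)U'(x/\ell+\alpha)-q(x)\}.
\end{equation}
Here $q$ is the correction from Theorem \ref{threshold}(b), applied with any parameter in $(\theta,1)$. Its hypothesis holds because the transform of $w(x)U'(x/\ell+\alpha)$ is a finite combination, with bounded coefficients, of translates of $\hat w$ by nonzero multiples of $\Omega/\theta$.

Uniformly on $\R$, we have $g^{(j)}\to0$ for $j<m$. Hence $T_s\to1$ for $s<r$, and (\ref{corner}) gives
\[
T_r=1-\theta w(x)\{1-K(x/\ell+\alpha)\}+o(1)\ge1-\theta+o(1).
\]
So $f\in\PP_{r,k}$ for large $k$. Since $U$ has mean zero, two integrations by parts give, uniformly in $x$,
\[
G(x)=\theta\,(r-1)!\,\ell^{m+1}\{\varphi(x)w(x)U(x/\ell+\alpha)+O(\ell)\}.
\]
Let $|U|$ be largest at $y^*\in[0,1]$. For fixed $x$, choose $w(x)=1$ and $\alpha=y^*-x/\ell$. For a symmetric example, choose $w(0)=1$ and $\alpha=0$, and evaluate at $x=\ell y^*$. Let $k\to\infty$, then let $\theta\to1$ and the degree of $K$ increase. By Fej\'er's theorem $|U(y^*)|\to\beta_{m+1}$, which completes the proof.
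\end{proof}

For $r=1$ this is $\sqrt{\pi/(4k)}$, in agreement with Portnoy's value. For log-concave densities it is
\[
D_2(k)\sim\frac{\pi^{5/2}}{36\sqrt3}\,k^{-3/2}\approx0.281\,k^{-3/2}.
\]

\bigskip

We close with events other than half-lines. Moments alone give no useful bound for these, since Portnoy's distributions are carried by a set of normal probability zero. Under total positivity there is an asymptotically exact bound in terms of the normal probability of the event. The proof passes from a pointwise inequality to an integral one by convolution, a device used by Stein (1957).

\begin{theorem}\label{events}
Fix $r\ge2$ and let $k\to\infty$. Uniformly in $0\le p\le1$, the supremum of $\int_Sf$ over $f\in\PP_{r,k}$ and Borel sets $S$ with $P(Z\in S)=p$ equals
\[
p+\big\{2(r-1)!\,|b_{2r-1}(p/2)|+o(1)\big\}\Big(\frac{2\pi^2}{k}\Big)^{r-1}.
\]
In particular, the largest total variation distance from normality in $\PP_{r,k}$ is asymptotic to $2(r-1)!\,\beta_{2r-1}(2\pi^2/k)^{r-1}$.
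\end{theorem}

\begin{proof}
Put $m=2r-2$ and $c=(r-1)!$. By compactness, it suffices to treat sequences of normal probabilities $p_k\to p$. The Bernoulli function $(-1)^rb_m$ is even and decreases on $[0,\frac12]$. Its largest integral over an interval of length $p$ is therefore
\begin{equation}\label{rearrange}
\int_{-p/2}^{p/2}(-1)^rb_m=2(-1)^rb_{m+1}(p/2)=2|b_{m+1}(p/2)| .
\end{equation}

For the upper bound, let $f$ be regular. By (\ref{tail}) we may replace $S$ by $S\cap[-R,R]$. The function
\[
H(y)=(-1)^r\int_S(f-\varphi)(x+y)\,dx
\]
has $\|H\|_1\le4R$ and $|\hat H(\xi)|\le2R|\xi\hat G(\xi)|$, as required in Lemma \ref{local}.

Let $\nu(x)\ge0$ be the right side of (\ref{diffineq}) minus the left side. Its integral over $|x|\le R+1$ is $c+o(1)$, because the boundary values of $(f-\varphi)^{(m-1)}$ tend to zero by Lemma \ref{onesided}. Uniformly for $|y|<1$,
\[
H^{(m)}(y)=c\,P(Z\in S+y)-\int_{S+y}\nu+o(1).
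\]
Fix $0<\delta<1$. A shift by $y$ changes a normal probability by at most $|y|$. So for $|y|<\delta$ and large $k$,
\[
c(p-1-2\delta)\le H^{(m)}(y)\le c(p+2\delta).
\]
Apply Lemma \ref{local}(a) with $c(1+4\delta)$ and $(p+2\delta)/(1+4\delta)$ in place of $c$ and $p$, and let $\delta\to0$. Since $\int_S(f-\varphi)=(-1)^rH(0)$, equation (\ref{rearrange}) gives the upper bound.

For the lower bound, take (\ref{example}) with $\alpha=0$. Let $S$ be the set of $x$ for which $x/\ell$ is within $p_k'/2$ of an integer, where $p_k'\in[0,1]$ is chosen so that $P(Z\in S)=p_k$. Under any fixed integrable weight, $x/\ell$ is asymptotically uniform modulo 1. Hence $p_k'\to p$, and
\[
\int_S(f-\varphi)=\theta c\,\ell^m\Big\{2U(p/2)\int w\varphi+o(1)\Big\}.
\]
Let $\theta\to1$, $w\to1$, and the degree of $K$ increase. Then $2U(p/2)$ tends to (\ref{rearrange}), and the lower bound follows. Maximizing over $p$ gives the last assertion.
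\end{proof}

For example, if $X$ is log-concave with $k$ normal moments and $P(Z\in S)=p$, then
\[
P(X\in S)\le p+\frac{\pi^2}{12k}\,p(1-p)(2-p)+o(1/k),
\]
and the coefficient of $1/k$ cannot be reduced for any $p$.

\bigskip

\end{document}
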